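# Necessary and Sufficient Convergence Conditions for the Secant and Steffensen Schemes with Memory for Matrix Generalized Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steffensen's method with memory for the inverse and the Moore–Penrose inverse has been analyzed for initial estimations that are diagonal in the singular bases of the matrix. We remove this hypothesis. For every complex matrix, in exact arithmetic, we characterize the pairs of initial estimations from which the method converges. For a nonsingular matrix, the iterates tend to the inverse if and only if the spectral radii of the residuals have lower limit less than one. The basin of the inverse is the set where a continuous rate function is less than one, and the order is exactly $1+\sqrt2$ at the points of the basin where this function is positive. For a matrix of any size and rank, every convergent sequence of iterates either has $R$-order at least $1+\sqrt2$ or converges linearly with ratio $\sqrt2-1$. We also characterize superlinear convergence to any prescribed outer inverse. The proofs cover a family of schemes that includes the secant method.

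**Keywords:** methods with memory; matrix inverse; Moore–Penrose inverse; basin of attraction; noncommuting matrix products

**MSC:** 65H99; 15A09; 65F20

## 1. Introduction

The Newton–Schulz iteration $X_{k+1}=X_k(2I-AX_k)$ [1] squares the residual $I-X_kA$ at each step. Hence it converges to $A^{-1}$ if and only if $\rho(I-X_0A)<1$, where $\rho$ is the spectral radius. Its convergence to generalized inverses is also classical; see Ben-Israel and Cohen [2] and Tanabe [3]. Recent work on schemes without memory has concentrated on their order and on the number of matrix products [4–6].

Less is known about the convergence domain of schemes with memory. These start from two seeds $X_{-1},X_0$, whose residuals need not commute. The secant method

$$X_{k+1}=X_{k-1}+X_k-X_{k-1}AX_k \tag{1}$$

was studied by Monsalve and Raydan [7] for diagonalizable matrices, and by Artidiello et al. [8] for general matrices with special seeds. Cordero, Maimó, Torregrosa and Vassileva [9] introduced Steffensen's method with memory (SMM),

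$$X_{k+1}=X_{k-1}+(I-X_{k-1}A)(2I-X_kA)X_k, \tag{2}$$

and stated the following result.

**Theorem 1** ([9], Theorem 7)**.** *Let $A$ be nonsingular, with singular-value decomposition $A=U\Sigma V^*$. If $V^*X_{-1}U$ and $V^*X_0U$ are diagonal, the iterates (2) tend to $A^{-1}$ with order $1+\sqrt2$.*

Theorem 9 of [9] is the analogous statement for the Moore–Penrose inverse $A^\dagger$. Both must be read as local results, because diagonal seeds can diverge (Example 1). Moreover, for given $U$ and $V$, the diagonal pairs form a subspace of dimension $2n$ in the $2n^2$-dimensional space of seeds.

In this work we replace the diagonal hypothesis by conditions that are necessary and sufficient. For $A\in\mathbb C^{m\times n}$ and a fixed integer $p\ge1$, we consider the family

$$X_{k+1}=X_{k-1}+(I-X_{k-1}A)\sum_{j=0}^{p-1}(I-X_kA)^jX_k,\qquad k\ge0, \tag{3}$$

with arbitrary seeds $X_{-1},X_0\in\mathbb C^{n\times m}$. It gives (1) for $p=1$ and (2) for $p=2$. We write

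$$\lambda=\frac{p+\sqrt{p^2+4}}2,\qquad \mu=-\frac1\lambda$$

for the roots of $t^2=pt+1$, so that $\lambda=1+\sqrt2$ for SMM. We prove three main results.

- For nonsingular $A$, the iterates tend to $A^{-1}$ if and only if $\liminf_k\rho(I-X_kA)<1$. The limit of $\|X_k-A^{-1}\|^{1/\lambda^k}$ always exists and depends continuously on the seeds (Theorems 2 and 3).
- For every $A$, we classify the seeds from which (3) converges to some limit. The convergence has $R$-order at least $\lambda$, or else it is linear with ratio $1/\lambda$ (Theorem 4 and Corollary 2).
- For every outer inverse $G$ of $A$, we characterize the seeds from which (3) tends to $G$ superlinearly (Theorem 5).

These results concern the domain and the rate of convergence in exact arithmetic. They do not lower the cost per iteration, and they do not cover the Kurchatov-type scheme of [9].

The residuals of (3) obey a multiplicative recurrence that has been studied in other settings. Bruda et al. [10] showed that such recurrences tend to zero when a weighted product of the initial norms is less than one. That condition corresponds to Theorem 3(d) with $k=0$, and it is sufficient but not necessary. For $2\times2$ matrices of determinant one, recurrences of this kind generate the transfer matrices of one-dimensional quasicrystals [11].

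Up to normalization, the logarithm of our rate function is a Lyapunov exponent along Sturmian words. Damanik and Lenz [12] proved the uniform existence of such exponents for $\mathrm{SL}(2,\mathbb R)$, and Furman [13] related uniformity to continuity. Morris [14] expressed general Lyapunov exponents as an almost everywhere upper limit of spectral radii. Here we need a limit along one specified sequence, in any dimension and with possibly singular factors, and we prove it directly. The rank-one approximation in Lemma 3 follows the idea of the avalanche principle of Goldstein and Schlag [15]. The passage to exterior powers is standard in that theory [16].

### Basic Concepts and Notation

We use the spectral norm and denote the singular values of $E$ by $s_1(E)\ge s_2(E)\ge\cdots$. The letter $C$ stands for positive constants independent of $k$.

The $d$th compound matrix $\Lambda^dE$ is multiplicative in $E$. Its singular values are the products of $d$ singular values of $E$ with distinct indices, and the same holds for its eigenvalues.

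A sequence of square matrices $\{E_k\}_{k\ge-1}$ is a *$p$-sequence* if

$$E_{k+1}=E_{k-1}E_k^{\,p},\qquad k\ge0. \tag{4}$$

A sequence of numbers or matrices is *rapid* if it is $O(e^{-c\lambda^k})$ for some $c>0$. This property is preserved by sums, by shifts of the index, by multiplication by factors of size at most $e^{o(\lambda^k)}$, and by taking tails $\sum_{j\ge k}$.

If the errors $e_k$ of an iteration are rapid, its $R$-order [17] is at least $\lambda$. We say that the order is *exactly* $\lambda$ if $\log\|e_{k+1}\|/\log\|e_k\|\to\lambda$. Convergence is *superlinear* if $\|e_k\|^{1/k}\to0$.

Section 2 studies the growth of $p$-sequences. Section 3 determines the basin of the inverse and then classifies all convergent seeds. Generalized inverses are treated in Section 4. Section 5 contains examples, and Section 6 gives the conclusions.

## 2. The Residual Recurrence

The following identities require no commutativity.

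**Lemma 1.** *Let $\{X_k\}$ be generated by (3), and put*

$$M(X)=\begin{bmatrix}I_n-XA&X\\0&I_m\end{bmatrix}.$$

*Then $\{M(X_k)\}$, $\{I-X_kA\}$ and $\{I-AX_k\}$ are $p$-sequences. Moreover,*

$$X_{k+1}=X_k\sum_{j=0}^{p-1}(I-AX_k)^j+X_{k-1}(I-AX_k)^p. \tag{5}$$

**Proof.** Define
$$X\circ Y=X+(I-XA)Y=Y+X(I-AY).$$
Direct multiplication shows that each of the maps $M(X)$, $I-XA$ and $I-AX$ turns $\circ$ into the matrix product. Since $M$ is injective, $\circ$ is associative. By induction, the $p$-fold product of $X$ with itself is
$$X^{\circ p}=\sum_{j<p}(I-XA)^jX=X\sum_{j<p}(I-AX)^j.$$
Thus both (3) and (5) say that $X_{k+1}=X_{k-1}\circ X_k^{\circ p}$. $\square$

### 2.1. The Rate Function

**Lemma 2.** *For every $p$-sequence, the numbers*

$$g_k=\left(\|E_k\|^{\lambda}\|E_{k-1}\|\right)^{1/(\lambda^{k+1}+\lambda^{k-1})},\qquad k\ge0,$$

*are nonincreasing. Their limit $\gamma=\gamma(E_{-1},E_0)$ satisfies*

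$$\lim_{k\to\infty}\|E_k\|^{1/\lambda^k}=\gamma. \tag{6}$$

*Furthermore, $E_k\to0$ if and only if $\gamma<1$, and in that case $E_k$ is rapid.*

**Proof.** By (4) and $p\lambda+1=\lambda^2$,
$$\|E_{k+1}\|^\lambda\|E_k\|\le\|E_{k-1}\|^\lambda\|E_k\|^{p\lambda+1}=\left(\|E_k\|^\lambda\|E_{k-1}\|\right)^\lambda .$$
Hence $g_{k+1}\le g_k$.

If some $E_j$ is zero, then $E_k=0$ for all $k\ge j+2$, and (6) holds with $\gamma=0$. Otherwise, put $c_k=\lambda^{-k}\log\|E_k\|$. Then

$$\lambda^2c_k+c_{k-1}=(\lambda^2+1)\log g_k,\qquad c_{k+1}\le\frac p\lambda c_k+\frac1{\lambda^2}c_{k-1}. \tag{7}$$

If $\gamma>0$, the identity in (7) gives
$$c_k-\log\gamma=-\lambda^{-2}(c_{k-1}-\log\gamma)+o(1),$$
so $c_k\to\log\gamma$.

Suppose that $\gamma=0$. The right-hand side of the inequality in (7) is a convex combination, so $c_k$ is bounded above. The identity in (7) shows that $\min(c_k,c_{k-1})\to-\infty$. The inequality then gives $c_{k+1}\to-\infty$. This proves (6).

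If $E_k\to0$, then some $g_k$ is less than one, and so $\gamma<1$. Conversely, if $\gamma<1$, then $E_k$ is rapid by (6). $\square$

We call $\gamma$ the *rate* of the sequence, and we set it to zero on a zero-dimensional space. By (6), it is invariant under a change of basis. For scalars $g_k$ is constant, so

$$\gamma(a,b)=\left(|b|^\lambda|a|\right)^{1/(\lambda+1/\lambda)},\qquad a,b\in\mathbb C. \tag{8}$$

### 2.2. Spectral Formula and Continuity

Lemma 2 rests only on upper bounds for products. To relate $\gamma$ to eigenvalues we also need lower bounds. We first obtain them when one singular value dominates.

**Lemma 3.** *Let $\{B_k\}$ be a $p$-sequence of rate $\Gamma>0$ such that $s_2(B_k)/s_1(B_k)$ is rapid, where $s_2=0$ for scalars. Then*

$$\rho(B_k)/\Gamma^{\lambda^k}\to1,$$

*and the function $\gamma$ is lower semicontinuous at $(B_{-1},B_0)$.*

**Proof.** *Step 1: the dominant directions converge.* No $B_k$ vanishes, since $\Gamma>0$. By the singular-value decomposition,
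$$B_k=\|B_k\|(a_kb_k^*+R_k),$$
with unit vectors $a_k,b_k$ and $R_k$ rapid. Put
$$\theta_k=\frac{\|B_{k+1}\|}{\|B_{k-1}\|\,\|B_k\|^p},\qquad z_k=(b_{k-1}^*a_k)(b_k^*a_k)^{p-1}.$$
By (6) and $\lambda^{k+1}=\lambda^{k-1}+p\lambda^k$, we have $\log\theta_k=o(\lambda^k)$. Substituting in (4) and dividing by $\theta_k$, we get

$$a_{k+1}b_{k+1}^*=\frac{z_k}{\theta_k}\,a_{k-1}b_k^*+\text{rapid}. \tag{9}$$

Taking norms shows that $|z_k|/\theta_k-1$ is rapid. Multiplying (9) by its adjoint, in both orders, shows that
$$a_{k+1}a_{k+1}^*-a_{k-1}a_{k-1}^*\qquad\text{and}\qquad b_{k+1}b_{k+1}^*-b_kb_k^*$$
are rapid. Hence there are unit vectors $v$ and $u_k$, with $u_k$ depending only on the parity of $k$, such that $a_ka_k^*-u_ku_k^*$ and $b_kb_k^*-vv^*$ are rapid.

It follows that
$$|z_k|^2\le|b_{k-1}^*a_k|^2=|v^*u_k|^2+\text{rapid}.$$
Since $\log|z_k|=o(\lambda^k)$, we conclude that $v^*u_k\ne0$ for both parities.

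Define $J_k=u_kv^*/(v^*u_k)$. These rank-one projectors satisfy
$$J_{k+2}=J_k,\qquad J_iJ_j=J_i,\qquad v^*J_k=v^*.$$
We also have
$$a_kb_k^*=(a_ka_k^*)\,a_kb_k^*\,(b_kb_k^*)=(u_k^*a_k)(b_k^*v)\,u_kv^*+\text{rapid},$$
and the scalar factor has modulus tending to one. Therefore, for large $k$,

$$B_k=\tau_k(J_k+N_k), \tag{10}$$

where $N_k$ is rapid and $|\tau_k|/\|B_k\|$ lies between two positive constants.

*Step 2: the size of $\tau_k$.* Insert (10) into (4) and take traces. This gives $\tau_{k+1}=\tau_{k-1}\tau_k^p(1+\text{rapid})$. Thus $t_k=\log|\tau_k|-\lambda^k\log\Gamma$ satisfies
$$t_{k+1}=pt_k+t_{k-1}+r_k,\qquad t_k=o(\lambda^k),$$
with $r_k$ rapid.

For $w_k=t_k+t_{k-1}/\lambda$ we obtain $w_{k+1}=\lambda w_k+r_k$. Since $w_k=o(\lambda^k)$,
$$w_k=-\sum_{j\ge k}\lambda^{k-j-1}r_j\to0.$$
From $t_k=-t_{k-1}/\lambda+w_k$ we now get $t_k\to0$. Also $\rho(J_k+N_k)\to1$, because $J_k$ takes at most two values and both have spectral radius one. This proves the first assertion.

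*Step 3: an invariant cone.* Let $L=\max_k1/|v^*u_k|\ge1$ and
$$\mathcal K=\{x:\|x\|\le4L|v^*x|\}.$$
If $\|N\|<1/(8L)$ and $x\in\mathcal K$, then $y=(J_j+N)x$ satisfies
$$|v^*y|\ge\tfrac12|v^*x|,\qquad \|y\|\le\left(L+\tfrac12\right)|v^*x|\le4L|v^*y|.$$

Fix $k$ so large that $\|N_j\|<1/(8L)$ and $|\tau_j|\ge\frac12\Gamma^{\lambda^j}$ for $j=k-1,k$. Let $\{B_j'\}$ be a $p$-sequence whose first two terms are close enough to $B_{-1},B_0$. By continuity, $\|B_j'/\tau_j-J_j\|<1/(8L)$ for $j=k-1,k$. With $\eta=4^{-1/\lambda^{k-1}}\Gamma$, it follows that

$$B_j'\mathcal K\subseteq\mathcal K,\qquad |v^*B_j'x|\ge\eta^{\lambda^j}|v^*x|\quad(x\in\mathcal K) \tag{11}$$

for $j=k-1,k$. By (4) and induction, (11) holds for all $j\ge k-1$. Taking $x=v$ gives $\gamma(B_{-1}',B_0')\ge\eta$. Since $\eta\to\Gamma$ as $k\to\infty$, lower semicontinuity follows. $\square$

Compound matrices remove the hypothesis on the singular values.

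**Theorem 2.** *The function $\gamma$ is continuous on $\mathbb C^{n\times n}\times\mathbb C^{n\times n}$. Every $p$-sequence satisfies*

$$\lim_{k\to\infty}\rho(E_k)^{1/\lambda^k}=\gamma. \tag{12}$$

*If $\gamma>0$, then also*

$$\liminf_{k\to\infty}\rho(E_k)/\gamma^{\lambda^k}\ge1. \tag{13}$$

**Proof.** The function $\gamma=\inf_kg_k$ is upper semicontinuous, because each $g_k$ is continuous in $(E_{-1},E_0)$. Where $\gamma=0$, lower semicontinuity is trivial, and (12) follows from (6).

Assume that $\gamma>0$. For $1\le d\le n$, the compounds $\Lambda^dE_k$ form a $p$-sequence, whose rate $\gamma_d$ satisfies $\gamma_d\le\gamma^d$. Put $\gamma_0=1$ and $\Lambda^0E_k=1$. Let $d\ge1$ be the largest index with $\gamma_d=\gamma^d$, and set $B_k=\Lambda^dE_k$. If $d<n$, then
$$\frac{s_2(B_k)}{s_1(B_k)}=\frac{s_{d+1}(E_k)}{s_d(E_k)}=\frac{\|\Lambda^{d+1}E_k\|\,\|\Lambda^{d-1}E_k\|}{\|\Lambda^dE_k\|^2}.$$
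Raised to the power $1/\lambda^k$, this ratio tends to
$$\frac{\gamma_{d+1}\gamma_{d-1}}{\gamma_d^2}\le\frac{\gamma_{d+1}}{\gamma^{d+1}}<1.$$
So the ratio is rapid. If $d=n$, the $B_k$ are scalars.

In both cases Lemma 3 applies and yields
$$\rho(E_k)^d\ge\rho(B_k)=(1+o(1))\,\gamma^{d\lambda^k}.$$
This is (13). Together with $\rho(E_k)\le\|E_k\|$ and (6), it gives (12).

Finally, $\gamma\ge\gamma_d^{1/d}$ at every pair, with equality at $(E_{-1},E_0)$. By Lemma 3, $\gamma_d$ is lower semicontinuous at this pair. Hence so is $\gamma$. $\square$

## 3. Schemes with Memory from Arbitrary Seeds

### 3.1. Convergence Analysis for the Inverse

For $p=2$, the next result replaces Theorem 1.

**Theorem 3.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, and let $\{X_k\}$ be generated by (3) from arbitrary seeds. Put $E_k=I-X_kA$ and $\gamma=\gamma(E_{-1},E_0)$. Then*

$$\lim_{k\to\infty}\|X_k-A^{-1}\|^{1/\lambda^k}=\lim_{k\to\infty}\rho(E_k)^{1/\lambda^k}=\gamma, \tag{14}$$

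*and the following conditions are equivalent:*

- *(a) $X_k\to A^{-1}$;*
- *(b) $\gamma<1$;*
- *(c) $\liminf_k\rho(E_k)<1$;*
- *(d) $\|E_k\|^\lambda\|E_{k-1}\|<1$ for some $k\ge0$.*

*When they hold, the $R$-order is at least $\lambda$, and the order is exactly $\lambda$ if $\gamma>0$. We have $\gamma>0$ if $E_{-1}$ and $E_0$ are nonsingular. We also have $\gamma>0$ if $A,X_{-1},X_0$ have entries in $\mathbb Q(i)$ and no $X_k$ equals $A^{-1}$.*

*The pairs of seeds satisfying (a) form an open set, star-shaped about $(A^{-1},A^{-1})$. Its boundary is $\{\gamma=1\}$ and has Lebesgue measure zero.*

**Proof.** Since $X_k-A^{-1}=-E_kA^{-1}$, the norms of the error and of $E_k$ agree up to constant factors. Lemmas 1 and 2 and Theorem 2 give (14) and the equivalence of (a), (b) and (d). Clearly (a) implies (c). If $\gamma\ge1$, then (13) gives $\liminf\rho(E_k)\ge1$, so (c) implies (b). The assertions on the order follow from (14).

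If $E_{-1}$ and $E_0$ are nonsingular, then $\gamma^n\ge\gamma(\det E_{-1},\det E_0)>0$ by (8).

Next, define $\ell_{-1}=\ell_0=1$ and $\ell_{k+1}=\ell_{k-1}+p\ell_k$. Then $\ell_k\le\lambda^{k+1}$, and $E_k$ is a product of $\ell_k$ factors equal to $E_{-1}$ or $E_0$. If the data lie in $\mathbb Q(i)$, let $q\in\mathbb N$ be a common denominator of the entries of $E_{-1}$ and $E_0$. The entries of $q^{\ell_k}E_k$ are Gaussian integers, so $E_k\ne0$ implies $\|E_k\|\ge q^{-\ell_k}$. If no $E_k$ vanishes, we obtain $\gamma\ge q^{-\lambda}>0$.

Multiplying $E_{-1}$ and $E_0$ by $t>0$ multiplies $E_k$ by $t^{\ell_k}$. By (6) and (8),
$$\gamma(tE_{-1},tE_0)=t^{(\lambda+1)/(\lambda+1/\lambda)}\,\gamma(E_{-1},E_0).$$
This identity and the continuity of $\gamma$ show that $\{\gamma<1\}$ is open and star-shaped, with boundary $\{\gamma=1\}$. The boundary is closed and meets each ray from the center at most once. Integration in polar coordinates shows that it has measure zero. $\square$

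Thus, for almost every pair of seeds, the error tends either to zero or to infinity doubly exponentially. For the seeds of Theorem 1 the criterion is explicit.

**Corollary 1.** *In Theorem 3, suppose that $E_{-1}$ and $E_0$ are upper triangular in a common basis, with diagonal entries $a_j$ and $b_j$, respectively. Then*
$$\gamma^{\lambda+1/\lambda}=\max_j|b_j|^\lambda|a_j|.$$
*In particular, let $A=U\operatorname{diag}(\sigma_j)V^*$ and $V^*X_iU=\operatorname{diag}(d_i^{\,j})$ for $i=-1,0$. Then SMM converges to $A^{-1}$ if and only if*
$$|1-\sigma_jd_0^{\,j}|^{1+\sqrt2}\,|1-\sigma_jd_{-1}^{\,j}|<1,\qquad j=1,\dots,n.$$

**Proof.** All the $E_k$ are upper triangular in that basis, and each diagonal position carries a scalar $p$-sequence. Apply (8) and (12). $\square$

### 3.2. Classification of All Convergent Seeds

A $p$-sequence of rate one can have a nonzero limit. The sequence $M(X_k)$ never tends to zero, so this case is the relevant one for singular and rectangular matrices. We need an elementary lemma.

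**Lemma 4.** *Suppose that $\|S_{k+1}-S_k\|\le\eta_k\max(\|S_k\|,\|S_{k-1}\|)$, where $\eta_k\ge0$ and $\sum\eta_k<\infty$. Then $S_k$ has a limit $S$, and $\|S_k-S\|\le C\sum_{j\ge k}\eta_j$.*

**Proof.** The quantity $\max(\|S_k\|,\|S_{k-1}\|)$ grows by a factor of at most $1+\eta_k$ at step $k$, so it is bounded. Now sum the increments. $\square$

**Theorem 4.** *A $p$-sequence $\{E_k\}$ in $\mathbb C^{N\times N}$ converges if and only if $E_{-1}$ and $E_0$ have a common invariant subspace $T$ with the following properties:*

- *(i) there are commuting operators $\Omega,H$ on $T$ such that*
$$\Omega^p=I,\qquad E_{-1}|_T=\Omega e^{-\lambda H},\qquad E_0|_T=\Omega e^{H};$$
- *(ii) the $p$-sequence induced on $\mathbb C^N/T$ has rate less than one.*

*In that case, the limit $E_\infty$ has range $T$ and equals $\Omega$ on $T$. If $H=0$, then $E_k-E_\infty$ is rapid. If $H\ne0$, then $\mu^{-k}(E_k-E_\infty)$ has a nonzero limit.*

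**Proof.** *Sufficiency.* The operators $\alpha_k=\Omega e^{\mu^kH}$ satisfy (4), and $\mu^{-1}=-\lambda$. Hence, with respect to $T\oplus T^\perp$,
$$E_k=\begin{bmatrix}\alpha_k&\beta_k\\0&\varepsilon_k\end{bmatrix},$$
where $\varepsilon_k$ is rapid by (ii). The upper right block of (4) is
$$\beta_{k+1}=\alpha_{k-1}\sum_{j=0}^{p-1}\alpha_k^{p-1-j}\beta_k\varepsilon_k^{\,j}+\beta_{k-1}\varepsilon_k^{\,p}.$$
The coefficient of $\beta_k$ in the term $j=0$ is $\alpha_{k-1}\alpha_k^{p-1}=e^{(\mu^{k+1}-\mu^k)H}$. Every other term contains $\varepsilon_k$.

Therefore $S_k=e^{-\mu^kH}\beta_k$ satisfies Lemma 4 with $\eta_k=C\|\varepsilon_k\|$. If $S$ is its limit, then
$$E_k=\begin{bmatrix}e^{\mu^kH}\Omega&e^{\mu^kH}S\\0&0\end{bmatrix}+\text{rapid}.$$
This proves convergence. Expanding the exponential gives the remaining assertions, since $\Omega$ is invertible.

*Necessity.* Let $E_k\to E_\infty$, let $T$ be the range of $E_\infty$, and put $d=\dim T$. If $d=0$, Lemma 2 gives the result, so assume $d\ge1$. By (4), $E_\infty^{p+1}=E_\infty$. Hence $\Omega=E_\infty|_T$ satisfies $\Omega^p=I$. Let $W$ be the orthogonal projector onto $T^\perp$.

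*Step 1: $WE_k$ is rapid.* This is trivial if $d=N$. Otherwise, the $p$-sequence $\Lambda^{d+1}E_k$ tends to zero, so it is rapid by Lemma 2. Since $s_d(E_k)\to s_d(E_\infty)>0$, it follows that $s_{d+1}(E_k)$ is rapid.

Let $W_k$ be the orthogonal projector onto the complement of the first $d$ left singular vectors of $E_k$. Then $W_kE_k$ is rapid. For large $k$, we can write $I-W_k=E_kV_k$ with $\|V_k\|=1/s_d(E_k)\le C$.

Orthogonal projectors $P,Q$ of equal rank satisfy $\|P-Q\|=\|P(I-Q)\|$. Consequently,
$$\|W_{k-1}-W_{k+1}\|=\|W_{k-1}E_{k-1}E_k^{\,p}V_{k+1}\|$$
is rapid. Also $W_kE_\infty\to0$, so
$$\|W_k-W\|=\|W_kE_\infty E_\infty^\dagger\|\to0.$$
Summing the differences along each parity shows that $W_k-W$ is rapid. Hence $WE_k$ is rapid.

*Step 2: $E_kT=T$ for all $k\ge-1$.* With respect to $T\oplus T^\perp$, write
$$E_k=\begin{bmatrix}\alpha_k&\beta_k\\\delta_k&\varepsilon_k\end{bmatrix},\qquad E_k^{\,p}=\begin{bmatrix}\alpha_k'&*\\\delta_k'&*\end{bmatrix}.$$
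By Step 1, $\delta_k$ and $\varepsilon_k$ are rapid. Moreover, $\alpha_k\to\Omega$ and $\alpha_k'\to I$. Every term of $\delta_k'$ contains a factor $\delta_k$, so $\|\delta_k'\|\le C\|\delta_k\|$.

The lower left block of (4) reads
$$\delta_{k+1}=\delta_{k-1}\alpha_k'+\varepsilon_{k-1}\delta_k'.$$
For large $k$ we can solve it for $\delta_{k-1}$. Thus $\Delta_k=\|\delta_{k-1}\|+\|\delta_k\|$ satisfies $\Delta_k\le C\Delta_{k+1}$, and so $\Delta_k\le C^j\Delta_{k+j}$ for every $j$. The right-hand side tends to zero as $j\to\infty$, because $\Delta_k$ is rapid.

Hence, for all large $k$, $\delta_k=0$ and $\alpha_k$ is invertible; that is, $E_kT=T$. If $E_kT=E_{k+1}T=T$, then
$$E_{k-1}T=E_{k-1}E_k^{\,p}T=E_{k+1}T=T.$$
Backward induction completes this step. The sequence induced on the quotient is $\varepsilon_k$, which tends to zero, so (ii) holds.

*Step 3: the restrictions to $T$.* The $\alpha_k$ form a $p$-sequence of invertible operators. We use the invariance of the commutator, familiar from Nielsen's work on automorphisms of the free group of rank two. For $K_k=\alpha_{k-1}\alpha_k\alpha_{k-1}^{-1}\alpha_k^{-1}$, relation (4) gives
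$$K_{k+1}=\alpha_k\alpha_{k-1}\alpha_k^{-1}\alpha_{k-1}^{-1}=K_k^{-1}.$$
Since $\alpha_k\to\Omega$, we have $K_k\to I$, and hence $K_0=I$. So the $\alpha_k$ commute with one another and with $\Omega$.

For large $k$, define $H_k=\log(\Omega^{-1}\alpha_k)$ by the power series. These operators tend to zero and commute with one another and with $\Omega$. As $\Omega^p=I$, we have $e^{H_{k+1}}=e^{H_{k-1}+pH_k}$. The exponential is injective near zero, so $H_{k+1}=H_{k-1}+pH_k$ for large $k$.

A solution of this linear recurrence that tends to zero has the form $H_k=\mu^kH$. Therefore $\alpha_k=\Omega e^{\mu^kH}$ for large $k$. Both sides obey the backward recurrence $\alpha_{k-1}=\alpha_{k+1}\alpha_k^{-p}$, so they agree for all $k\ge-1$. This is (i). $\square$

**Corollary 2.** *Let $A\in\mathbb C^{m\times n}$ and $X_{-1},X_0\in\mathbb C^{n\times m}$ be arbitrary. Scheme (3) converges if and only if $M(X_{-1})$ and $M(X_0)$ have a common invariant subspace satisfying (i) and (ii) of Theorem 4. If $X_\infty$ is the limit, then either $X_k-X_\infty$ is rapid (when $H=0$), or*
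$$\frac{\|X_{k+1}-X_\infty\|}{\|X_k-X_\infty\|}\to\frac1\lambda\qquad(\text{when }H\ne0).$$

**Proof.** The map $M$ is affine and injective. Apply Lemma 1 and Theorem 4. $\square$

For SMM, therefore, no convergent sequence has a speed between linear convergence with ratio $\sqrt2-1$ and $R$-order $1+\sqrt2$.

## 4. Convergence to the Moore–Penrose Inverse and Other Outer Inverses

A matrix $G$ is an *outer inverse* of $A$ if $GAG=G$. The Moore–Penrose, weighted Moore–Penrose, Drazin and group inverses are all of this type. Fix such a $G$ and put
$$F_k=AG(I-AX_k).$$
Let $Y_k$ and $Z_k$ be the $m\times m$ solutions of the linear recurrence

$$S_{k+1}=S_k\sum_{j=0}^{p-1}F_k^{\,j}+S_{k-1}F_k^{\,p} \tag{15}$$

with $(Y_{-1},Y_0)=(I,0)$ and $(Z_{-1},Z_0)=(0,I)$. If $F_k$ is rapid, Lemma 4 applies with $\eta_k=C\|F_k\|$, so these solutions have limits $Y$ and $Z$.

**Theorem 5.** *Let $G$ be an outer inverse of $A\in\mathbb C^{m\times n}$. Scheme (3) converges superlinearly to $G$ if and only if*

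- *(a) $X_{-1}AG=X_{-1}$ and $X_0AG=X_0$;*
- *(b) $\gamma(F_{-1},F_0)<1$;*
- *(c) $(I-GA)(X_{-1}Y+X_0Z)=0$.*

*Under (a) and (b), the limits $Y,Z$ exist and depend only on $F_{-1},F_0$. Under all three conditions,*

$$\lim_{k\to\infty}\|X_k-G\|^{1/\lambda^k}=\gamma(F_{-1},F_0). \tag{16}$$

*In particular, the $R$-order is at least $\lambda$, and the order is exactly $\lambda$ if this rate is positive.*

**Proof.** Put $D_k=(I-GA)X_k$. From $GAG=G$ we get

$$X_k-G=D_k-GF_k,\qquad F_k=AGA(G-X_k),\qquad D_k=(I-GA)(X_k-G). \tag{17}$$

We first draw two consequences of (a). By (3) and induction, $X_kAG=X_k$ for all $k$, and hence $F_kAG=F_k$. It follows that
$$F_i(I-AX_k)=F_iF_k,\qquad X_i(I-AX_k)=X_iF_k$$
for all $i,k$. By Lemma 1, $\{F_k\}$ is therefore a $p$-sequence. By (5), $\{X_k\}$ solves (15), so

$$D_k=(I-GA)(X_{-1}Y_k+X_0Z_k). \tag{18}$$

If (b) also holds, then $F_k$ is rapid, and $Y,Z$ exist and are determined by $F_{-1},F_0$.

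Assume (a)–(c). Lemma 4 and (18) give $\|D_k\|\le C\sum_{j\ge k}\|F_j\|$. By (17),
$$C^{-1}\|F_k\|\le\|X_k-G\|\le C\sum_{j\ge k}\|F_j\|.$$
For any $\theta$ with $\gamma(F_{-1},F_0)<\theta<1$, the last sum is $O(\theta^{\lambda^k})$. Together with (6), this proves (16), and hence superlinear convergence.

Conversely, let $X_k\to G$ superlinearly, and apply Theorem 4 to $M(X_k)$. By Corollary 2, $H=0$. The limit $M(G)$ is idempotent, because $G\circ G=G$, so $\Omega=I$. Thus $M(X_{-1})$ and $M(X_0)$ fix the range of $M(G)$ pointwise:
$$M(X_i)M(G)=M(G),\qquad i=-1,0.$$
This means that $X_i+G-X_iAG=G$, which is (a). By (17), $F_k\to0$ and $D_k\to0$. Lemma 2 now gives (b), and (18) gives (c). $\square$

Once $F_{-1}$ and $F_0$ are fixed, (c) is a linear condition. It holds automatically if the ranges of both seeds lie in the range of $G$. For $G=A^\dagger$, this removes the diagonal hypothesis from the SMM part of Theorem 9 of [9].

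**Corollary 3.** *Let $A$ have rank $r\ge1$ and singular-value decomposition $A=U\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}V^*$. Let*
$$V^*X_iU=\begin{bmatrix}\Sigma_i&0\\0&0\end{bmatrix},\qquad i=-1,0,$$
*where $\Sigma_{-1},\Sigma_0$ are arbitrary $r\times r$ matrices. Then (3) converges to $A^\dagger$ if and only if*
$$\gamma(I-\Sigma\Sigma_{-1},\,I-\Sigma\Sigma_0)<1.$$
*In that case, this number is the limit of $\|X_k-A^\dagger\|^{1/\lambda^k}$.*

**Proof.** Condition (a) holds. For $i=-1,0$ we have $(I-A^\dagger A)X_i=0$ and $F_i=U\operatorname{diag}(I-\Sigma\Sigma_i,0)U^*$. So the displayed inequality is (b), and it implies (c). Conversely, convergence to $A^\dagger$ gives $F_k\to0$ by (17), and hence (b). $\square$

## 5. Examples

All the examples use SMM, so that $\lambda=1+\sqrt2$ and $5<2^\lambda<6$. They are exact calculations.

**Example 1.** Let $A=1$. The seeds $X_{-1}=X_0=3$ satisfy the hypothesis of Theorem 1, but $|E_k|=2^{\ell_k}\to\infty$. The seeds $X_{-1}=6$ and $X_0=1/2$ converge to $A^{-1}$ although $|E_{-1}|=5$, because $5\cdot2^{-\lambda}<1$.

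Now let $A$ be nonsingular with condition number $\kappa$, and take $X_{-1}=A^*/\|A\|^2$ and $X_0=X_{-1}/2$, as in the tests of [9]. Corollary 1 gives
$$\gamma^{\lambda+1/\lambda}=\left(1-\frac1{2\kappa^2}\right)^{\lambda}\left(1-\frac1{\kappa^2}\right)<1.$$

**Example 2.** The spectral radii of the two initial residuals do not decide convergence. Let $A=I_2$ and
$$J=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad E_0=bJ,\qquad a=\operatorname{tr}(JE_{-1}).$$
Let $\{x_k\}$ be the scalar $p$-sequence with $x_{-1}=a$ and $x_0=b$. By induction, $E_k=E_kJ$ and $JE_kJ=x_kJ$ for $k\ge0$. Hence $\rho(E_k)=|x_k|$, and SMM converges to $A^{-1}$ exactly when $|b|^\lambda|a|<1$.

- Take $b=1/2$ and $E_{-1}=\begin{bmatrix}0&12\\0&0\end{bmatrix}$, so that $a=6$. Newton–Schulz converges from each seed, but SMM diverges.
- Take $b=2$ and $E_{-1}=\operatorname{diag}(10,-10)+\frac16I$, so that $a=1/6$. Newton–Schulz diverges from each seed, but SMM converges with order exactly $1+\sqrt2$.

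**Example 3.** Both $H$ and $\Omega$ are needed in Theorem 4. For $A=\operatorname{diag}(1,0)$, the matrices $X_k=\operatorname{diag}(1,\mu^k)$ satisfy (2). They tend to $A^\dagger$ only linearly, with ratio $\sqrt2-1$.

For $A=1$ and any $h\in\mathbb C$, the numbers $X_k=1+e^{\mu^kh}$ satisfy (2). Their residuals correspond to $\Omega=-1$. The limit $X_\infty=2$ is not a generalized inverse of $A$.

**Example 4.** Closeness to $A^\dagger$ cannot replace condition (a) of Theorem 5. Let $A=(1,0)^T$, $X_{-1}=(1,\epsilon)$ and $X_0=(1,0)=A^\dagger$, with $\epsilon\ne0$. Then $X_kA=1$ and $X_{k+1}=X_{k-1}$ for all $k\ge0$. So SMM has cycles of period two arbitrarily close to $A^\dagger$.

## 6. Conclusions

We have characterized the seeds from which the schemes (3) converge, with no commutativity or diagonality assumption. For a nonsingular matrix, the continuous function $\gamma$ plays the role that the spectral radius of the initial residual plays for Newton–Schulz. It determines both the basin of the inverse and the doubly exponential rate of the error.

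For a general matrix, convergence forces a common invariant subspace of $M(X_{-1})$ and $M(X_0)$ on which these two matrices commute. As a result, convergence is either linear with ratio $1/\lambda$ or of $R$-order at least $\lambda$. The same structure gives necessary and sufficient conditions for superlinear convergence to any outer inverse.

The proofs use the fact that each residual is a product of earlier residuals. This fails for the Kurchatov-type scheme of [9], whose basin for noncommuting seeds is not determined here.
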